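\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\usepackage{booktabs}
\usepackage[linesnumbered,ruled]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ex}{\mathcal{E}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Samp}{\mathrm{Samp}}

\begin{document}

\title{Minimax Rates for Replicable Nonparametric Estimation with Unknown Smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An estimator is $\rho$-replicable if two runs on independent samples, sharing only a random seed, return the same output with probability at least $1-\rho$. We determine what this requirement costs in nonparametric regression and density estimation. Three settings are treated. (A)~On H\"older classes the minimax rate is $(\rho^2n)^{-s/(2s+2d)}$ in every $L_p$, including $L_\infty$, with no logarithmic factor. One estimator attains it without knowing the smoothness or the H\"older constant, because a dithered threshold lets the two runs choose the same grid. (B)~On every bounded convex class with an interior member and metric entropy of order $\delta^{-\alpha}$, $\alpha<2$, the $L_2$ rate is $(\rho^2n)^{-1/(2+2\alpha)}$, in place of the classical $n^{-1/(2+\alpha)}$. (C)~For every $\alpha>2$, entropy no longer determines the replicable rate.
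\end{abstract}

\section{Introduction}

Estimating a function from noisy samples is a basic task of statistical learning. Often it is carried out more than once: laboratories repeat a dose--response study, auditors retrain a published model, and agents that cannot communicate each learn a map of the same environment. Ordinary estimators then give answers that are close but different. Replicability~\cite{ilps} asks that runs which share a seed give \emph{identical} answers, so that any later decision based on the estimate is the same too.

Without this requirement the theory is well understood. The minimax error $\delta$ over a rich class with metric entropy $H$ solves $n\delta^2\asymp H(\delta)$~\cite{yb}, and the resolution of the estimator can be learned from the data~\cite{lepski}. We ask what replaces these two facts for replicable estimators. Unknown smoothness is a particular obstacle, since runs that choose different grids cannot return the same function. Parada, Zhao and Chang~\cite{pzc} met this obstacle in multiplayer Lipschitz bandits. They quantize the estimated Lipschitz constant with a shared dither, so that no instance can sit on a decision boundary. We use that idea to choose the resolution of a replicable estimator, and then study what agreement on the whole function costs.

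\textbf{Contributions.} We give an estimator that is replicable under every distribution and attains the optimal replicable rate on all H\"older classes up to a given order, in all $L_p$ norms at once. We prove a replicable oracle inequality for bounded losses, and a matching lower bound for convex classes with entropy exponent $\alpha<2$. Together they replace the classical equation by
\begin{equation}\label{eq:lecam}
\rho^2n\,\delta^2\asymp H(\delta)^2 .
\end{equation}
Finally we show that \eqref{eq:lecam} fails for some convex class whenever $\alpha>2$. The results concern sample complexity, and we do not claim polynomial running time.

\subsection{Related Work}

Impagliazzo et al.~\cite{ilps} defined replicability and obtained it for scalar estimates by randomly shifted rounding, the same device as in~\cite{pzc}. Bun et al.~\cite{stable} learn a finite class $\F$ of classifiers to excess risk $\epsilon$ from $\widetilde O(\ln^2|\F|/(\rho^2\epsilon^2))$ samples. Applied to a net with squared loss, a bound of that form gives only the rate $(\rho^2n)^{-1/(4+2\alpha)}$.

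The closest work is by Hopkins et al.~\cite{hiklY}, who relate replicable mean estimation in finite dimension to isoperimetric tilings. Their bounds, applied to basis coefficients, already point to the exponent in~(A) when $s$ is known. Our lower bounds borrow their idea of measuring the boundaries between the regions where one output dominates. The new points are adaptation, the absence of logarithms in $L_\infty$, the oracle inequality, and the treatment of convex classes with no preferred basis. We know of no earlier determination of a replicable minimax rate for a nonparametric class. A similar exponent occurs in the privacy term of differentially private density estimation~\cite{bd}.

Several of our tools are known. We use Lepski's comparison of resolutions~\cite{lepski}, correlated sampling~\cite{as}, which was applied to replicability in~\cite{stable,kkmv}, and the squared-cosine rounding of~\cite{korw,ak}. Scoring a candidate by its worst pairwise test follows~\cite{birge}, and sampling with exponential weights on such a score follows~\cite{bksw}. Our analysis of a projected Gaussian vector is modelled on~\cite{chat}.

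\section{Preliminaries}

We observe i.i.d.\ pairs $Z_i=(X_i,Y_i)\in[0,1]^d\times[0,1]$, $i\le n$, and estimate a target $f$ in one of two experiments. In \emph{regression}, $X$ is uniform and $\E[Y\mid X]=f(X)$. In \emph{density estimation}, $Y\equiv1$ and $X$ has density $f$. In both, $\E[Yu(X)]=\int fu$ for bounded $u$.

\textbf{Assumption.} Targets satisfy $f\le B$ for a known $B\ge2$. In regression this is automatic.

For $0<b\le1/2$, a target is \emph{$b$-interior} if $b\le f\le1-b$ in regression, or $f\ge b$ in density estimation. The H\"older class $\Sigma(s,L)$ consists of the targets whose partial derivatives of order $r=\lceil s\rceil-1$ satisfy $|\partial f(x)-\partial f(x')|\le L\|x-x'\|_\infty^{s-r}$. For a class $\K$, let $H(\delta)$ be the logarithm of the size of a smallest $\delta$-net of $\K$ in $L_2$, with centers in $\K$. The class has \emph{exponent} $\alpha$ if $H(\delta)\asymp\delta^{-\alpha}$ as $\delta\to0$. The class $\Sigma(s,L)$ has exponent $d/s$~\cite{yb}.

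Constants $c,C$ may change from line to line and never depend on $n$ or $\rho$. The inequalities of Bernstein, Rosenthal, Sudakov and Dudley, and Gaussian concentration and isoperimetry, are used in their standard forms~\cite{blm}.

\section{Main Results}

\subsection{Extension to the Replicable Setting}

An estimator $\widehat f(Z,\omega)\in L_1$ depends on the sample $Z$ and an independent seed $\omega$. It is \emph{$\rho$-replicable at} a law $P$ if
\[
\PP\bigl(\widehat f(Z,\omega)\ne\widehat f(Z',\omega)\bigr)\le\rho
\]
for independent samples $Z,Z'\sim P^n$. Throughout, $0<\rho\le10^{-3}$ may depend on $n$, and
\[
\eta=\frac1{\rho\sqrt n}.
\]
Let $R_p(\K)=\inf_{\widehat f}\sup_P\E\|\widehat f-f\|_p$. Here $P$ ranges over the laws with target in $\K$, and $\widehat f$ over the estimators that are $\rho$-replicable at those laws. Our lower bounds need only this weak requirement. The estimators for Problems~A and~B are replicable at \emph{every} law on the sample space.

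\textbf{Problem A: unknown H\"older smoothness.} The target lies in $\Sigma(s,L)$, where $L$ and $s\le\bar s$ are unknown and $\bar s$ is known. The loss is any $L_p$ norm.

\textbf{Problem B: convex classes of moderate entropy.} The class is convex with exponent $\alpha<2$, and the loss is $L_2$.

\textbf{Problem C: convex classes of large entropy.} The same, with $\alpha>2$.

\subsection{The Main Algorithm}

The algorithm follows the plan of~\cite{pzc}: measure the roughness of $f$, use a dither to agree on a grid, and pass the resulting finite problem to a subroutine. Here the subroutine rounds a vector, and it is built from two known facts.

\begin{lemma}[Correlated sampling~\cite{as}]\label{lem:samp}
Fix a $\sigma$-finite measure on $\R^k$ or on a finite set. A single seed defines, for each probability density $p$, a variable $\Samp(p)$ with density $p$, such that
\[
\PP(\Samp(p)\ne\Samp(q))\le2\,\TV(p,q).
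\]
On a finite set one may take $\Samp(p)=\arg\max_f\{\ln p(f)+G_f\}$, with i.i.d.\ standard Gumbel variables $G_f$.
\end{lemma}

\begin{lemma}[After~\cite{korw,ak}]\label{lem:cos}
For $\theta\in\R^k$ and $w>0$, let
\[
p_{\theta,w}(x)=\prod_{a=1}^k\frac1w\cos^2\!\Bigl(\frac{\pi(x_a-\theta_a)}{2w}\Bigr)\mathbf 1\{|x_a-\theta_a|\le w\}.
\]
Then $\TV(p_{\theta,w},p_{\theta',w})\le\pi\|\theta-\theta'\|_2/(2w)$.
\end{lemma}

At level $j$, partition $[0,1]^d$ into $N_j=2^{jd}$ dyadic cubes. On each cube place a rescaled copy of a fixed orthonormal basis of the polynomials of degree less than $\lceil\bar s\rceil$. This gives an orthonormal system $(\varphi_{j,a})_a$ of at most $CN_j$ functions, with
\begin{equation}\label{eq:basis}
\Bigl\|\sum_av_a\varphi_{j,a}\Bigr\|_\infty\le C\sqrt{N_j}\,\|v\|_\infty .
\end{equation}
Define
\[
\widehat\theta_{j,a}=\frac1n\sum_iY_i\varphi_{j,a}(X_i),\qquad \widehat f_j=\sum_a\widehat\theta_{j,a}\varphi_{j,a},
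\]
and put $f_j=\E\widehat f_j$ and $e_j=\|\widehat f_j-f_j\|_\infty$.

For a parameter $\lambda\le1$, the tolerance at level $j$ is $\tau_j=N_j/(\lambda\sqrt n)$. Let $J$ be the last level with $\tau_J\le1$. To guard against laws outside the model we also compute
\[
\widehat M=\max_Q\frac{N_J}n\sum_iY_i\mathbf 1\{X_i\in Q\},
\]
where $Q$ runs over the cubes of level $J$. Its population version is $M=\max_QN_J\E[Y\mathbf 1\{X\in Q\}]$.

\begin{lemma}\label{lem:noise}
Under every law, $\E(\widehat M-M)^2\le\lambda^2$. If $M\le B+3$, then for all $j\le J$,
\begin{align*}
\E\|\widehat\theta_j-\E\widehat\theta_j\|_2^2&\le CN_j/n,\\
(\E e_j^6)^{1/6}&\le C\lambda\tau_jN_j^{-1/3},
\end{align*}
and $\E|\widehat M-M|^6\le CN_J^{-2}$. Here $C$ depends only on $d,\bar s,B$.
\end{lemma}

The factor $N_j^{-1/3}$ is summable over levels. For this reason one dither can serve all the comparisons in Algorithm~\ref{alg} with no logarithmic loss.

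\begin{algorithm}[t]
\caption{Dithered choice of resolution}
\label{alg}
\KwIn{Sample, $\rho$, $\bar s$, $B$. Set $\lambda=c\rho$.}
\textbf{Seed:} $U\sim\mathrm{Unif}[0,1]$ and, independently, one seed for $\Samp$ at each level.\\
\textbf{Guard:} if $\tau_0>1$ or $\widehat M>B+1+U$, return $0$.\\
\textbf{Resolution:} let $\widehat\jmath$ be the largest $j\in\{1,\dots,J\}$ with $\|\widehat f_j-\widehat f_{j-1}\|_\infty>(1+U)\tau_j$, or $0$ if there is none.\\
\textbf{Rounding:} with $j=\widehat\jmath$ and $w_j=\tau_j/\sqrt{N_j}$, set $v=\Samp(p_{\widehat\theta_j,w_j})$.\\
Return $\sum_av_a\varphi_{j,a}$, clipped to $[0,B]$.
\end{algorithm}

\section{Problem A: Unknown H\"older Smoothness}

An ordinary estimator on $N$ cubes has stochastic error about $\sqrt{N/n}$. Rounding all its coefficients consistently raises this to $N/(\rho\sqrt n)$. The tolerance is then much wider than the noise in any single cube, which leaves room for the dither. Agreement on the grid therefore costs only a constant factor.

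\begin{theorem}\label{thm:Aup}
There are $c,C$ depending only on $d,\bar s,B$ such that Algorithm~\ref{alg} is $\rho$-replicable at every law and, in both experiments, for all $0<s\le\bar s$, $L>0$ and $f\in\Sigma(s,L)$,
\[
\E\|\widehat f-f\|_\infty\le C\bigl(L^{d/(s+d)}\eta^{s/(s+d)}+\eta\bigr).
\]
\end{theorem}

All our lower bounds come from the next lemma. Let $\gamma$ be the standard Gaussian measure on $\R^k$. The dimension $k$ does not enter the bound, which will matter in Problem~B.

\begin{lemma}\label{lem:iso}
Let $x\mapsto f_x$ map $\R^k$ to $b$-interior members of $\K$, with $\|f_x-f_{x'}\|_2\le\sigma\|x-x'\|_2$. Suppose that for some $h\ge4$ and every $y\in L_1$,
\[
\gamma\{x:\|f_x-y\|_p\le\delta\}\le e^{-h}.
\]
If $\eta\sqrt{bh}\ge500\sigma$, then $R_p(\K)\ge\delta/10$.
\end{lemma}

\begin{theorem}\label{thm:Alow}
In both experiments, for $\eta\le\eta_0(s,L,d)$,
\[
R_1(\Sigma(s,L))\ge c(s,d)\,L^{d/(s+d)}\eta^{s/(s+d)}.
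\]
\end{theorem}

Since $\|\cdot\|_1\le\|\cdot\|_p\le\|\cdot\|_\infty$, the two theorems give
\[
R_p(\Sigma(s,L))\asymp(\rho^2n)^{-s/(2s+2d)},\qquad1\le p\le\infty .
\]
The classical exponent is $s/(2s+d)$, so replicability doubles the dimension. The logarithm that classically separates $L_\infty$ from $L_2$~\cite{stone} disappears.

\section{Problem B: Convex Classes of Moderate Entropy}

A general class has no grid on which to agree. We select from a finite dictionary $\F$ instead, and dither the complexity penalty of each candidate. For this we need a score whose fluctuations have the same size for every candidate and every law.

The construction works for any sample space and any losses $\ell_f(z)\in[0,1]$. Fix weights $\Delta(f)\ge1$ with $\sum_fe^{-\Delta(f)}\le1$. For $f,g\in\F$ put $D_i=\ell_f(Z_i)-\ell_g(Z_i)$ and
\begin{align*}
W(f,g)&=\max_{0\le t\le1}\sum_{i=1}^n(tD_i-t^2D_i^2),\\
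T(f,g)&=\sqrt{W(f,g)+\Delta(g)},\\
S(f)&=\max_{g\in\F}\{T(f,g)-\Delta(g)\}.
\end{align*}
Thus $S(f)$ is the strongest self-normalized evidence that some other candidate beats $f$.

\begin{lemma}\label{lem:stable}
There is an absolute constant $C_1\ge1$ such that, under every law and for all $f,g\in\F$,
\[
\E\exp\bigl(|S(f)-\E S(f)|/C_1\bigr)\le2,
\]
and the same holds with $T(f,g)$ in place of $S(f)$.
\end{lemma}

The seed consists of i.i.d.\ standard Gumbel dithers $G_f$. With $\lambda=\rho/(4C_1)$, the estimator is
\begin{equation}\label{eq:est}
\widehat f=\arg\min_{f\in\F}\{\lambda S(f)+2\Delta(f)-G_f\}.
\end{equation}

\begin{theorem}\label{thm:oracle}
The estimator \eqref{eq:est} is $\rho$-replicable at every law. Let $\ex(f)=\E\ell_f-\ell^\star$, where $\ell^\star\le\min_{f\in\F}\E\ell_f$. Suppose that for some $\kappa\ge1$ and all $f,g\in\F$,
\begin{equation}\label{eq:bern}
\E(\ell_f-\ell_g)^2\le\kappa\,(\ex(f)+\ex(g)).
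\end{equation}
Then, with an absolute constant $C$,
\[
\E\,\ex(\widehat f)\le C\kappa\min_{g\in\F}\Bigl\{\ex(g)+\frac{\Delta(g)^2}{\rho^2n}\Bigr\}.
\]
\end{theorem}

The estimator does not use $\kappa$. For squared loss with values in $[0,1]$, condition \eqref{eq:bern} holds under any design, known or not. The classical remainder would be $\Delta(g)/n$. The next theorem shows that the square is necessary on every convex class of moderate entropy.

\begin{theorem}\label{thm:B}
In either experiment, let $\K$ be a convex class of targets with exponent $\alpha\in(0,2)$ that contains a $b$-interior member for some $b>0$. For all sufficiently small $\eta$,
\[
R_2(\K)\asymp\eta^{1/(1+\alpha)}=(\rho^2n)^{-1/(2+2\alpha)}.
\]
The upper bound holds for every class of targets with exponent $\alpha>0$, convex or not. Given a sequence of such classes, one estimator that is $\rho$-replicable at every law attains it on each of them, with a constant depending on the class and its index.
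\end{theorem}

The lower bound needs no family of bumps inside $\K$. It projects a Gaussian vector onto the convex hull of a local packing. Convexity makes this map Lipschitz, and $\alpha<2$ prevents its image from concentrating in a small ball.

\section{Problem C: Convex Classes of Large Entropy}

Classically, entropy determines the rate for every $\alpha>0$~\cite{yb}. For replicable estimation this stops at $\alpha=2$. A larger class can owe its entropy to a huge number of directions of which each target uses only a few, and the runs need to agree only on those.

Consider regression. Let $r_1,r_2,\dots$ be the Rademacher functions of the first coordinate, let $a_j=(\ln(j+2))^{-1/\alpha}$, and set
\[
\K_\alpha=\Bigl\{\tfrac12+\sum_j\theta_jr_j:\ \sum_j|\theta_j|/a_j\le\tfrac14\Bigr\}.
\]

\begin{theorem}\label{thm:C}
For $\alpha>2$, the class $\K_\alpha$ is convex, has exponent $\alpha$, and consists of $\frac14$-interior targets. As $\eta\to0$,
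\[
R_2(\K_\alpha)\le C\bigl(\eta^{1/3}+n^{-1/(2+\alpha)}\bigr)=o\bigl(\eta^{1/(1+\alpha)}\bigr).
\]
\end{theorem}

The H\"older class with $s=d/\alpha$ is also convex with exponent $\alpha$, and its rate is $\eta^{1/(1+\alpha)}$ by Theorems~\ref{thm:Aup} and~\ref{thm:Alow}. Two convex classes with entropy of the same order thus have polynomially different replicable rates.

\section{Examples}

Table~\ref{tab} lists consequences for regression with values in $[0,1]$. The exponents of the monotone and convex classes are from~\cite{gw} and~\cite{gs}. The last column follows from Theorems~\ref{thm:Aup}, \ref{thm:Alow} and~\ref{thm:B}, and each entry is tight up to constants.

\begin{table}[h]
\centering
\caption{Minimax $L_2$ error}
\label{tab}
\begin{tabular}{lccc}
\toprule
Class & $\alpha$ & Classical & Replicable\\
\midrule
H\"older & $d/s$ & $n^{-s/(2s+d)}$ & $(\rho^2n)^{-s/(2s+2d)}$\\
Monotone, $d=1$ & $1$ & $n^{-1/3}$ & $(\rho^2n)^{-1/4}$\\
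Convex, $d\le3$ & $d/2$ & $n^{-2/(4+d)}$ & $(\rho^2n)^{-1/(2+d)}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}

Independent runs can agree on an unknown smoothness at constant cost. Agreeing on the estimate itself squares the entropy in the rate equation, for all H\"older classes and for convex classes with exponent below~$2$. We leave open the boundary case $\alpha=2$, the quantity that replaces entropy above it, and whether these rates can be reached in polynomial time.

\appendix

\subsection{Proof of Lemmas~\ref{lem:samp}, \ref{lem:cos} and~\ref{lem:noise}}
\begin{IEEEproof}
For Lemma~\ref{lem:samp}, call the measure $\nu$. Take a Poisson process $(x_i,t_i)$ with intensity $\nu\otimes\mathrm{Leb}_{\R_+}$, and let $\Samp(p)$ be the $x_i$ that minimizes $t_i/p(x_i)$. By Mecke's formula it has density $p$, and one point is the minimizer for both $p$ and $q$ with probability
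\[
\int_{pq>0}\Bigl(\int\max\Bigl\{\frac{p(y)}{p(x)},\frac{q(y)}{q(x)}\Bigr\}d\nu(y)\Bigr)^{-1}d\nu(x).
\]
This is at least $\int\min(p,q)/\int\max(p,q)\ge1-2\TV(p,q)$. On a finite set with counting measure, write the first arrival time at $f$ as $e^{-G_f}$.

For Lemma~\ref{lem:cos}, let $\psi(x)=w^{-1/2}\cos(\pi x/2w)\mathbf 1\{|x|\le w\}$. Then $\int\psi^2=1$, $\int\psi\psi'=0$ and $\int\psi'^2=\pi^2/(4w^2)$. So the derivative of $\sqrt{p_{\theta,w}}$ in a direction $v$ has $L_2$ norm $\pi\|v\|_2/(2w)$. Integrate from $\theta$ to $\theta'$ and use $\TV(p,q)\le\|\sqrt p-\sqrt q\|_2$.

For Lemma~\ref{lem:noise}, bounding a maximum by a sum gives
\[
\E(\widehat M-M)^2\le\frac{N_J^2}n\sum_Q\PP(X\in Q)=\frac{N_J^2}n\le\lambda^2 .
\]
Suppose $M\le B+3$. A cube $Q$ of level $j\le J$ is a union of cubes of level $J$, so $\E[Y\mathbf 1\{X\in Q\}]\le(B+3)/N_j$. Hence $Y\varphi_{j,a}(X)$ has second moment at most $C$ and sixth moment at most $CN_j^2$. The first fact gives the bound on $\widehat\theta_j$. By Rosenthal's inequality and $N_j\le\sqrt n$,
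\[
\E|\widehat\theta_{j,a}-\E\widehat\theta_{j,a}|^6\le C(n^{-3}+N_j^2n^{-5})\le Cn^{-3}.
\]
Summing over $a$ and using \eqref{eq:basis} gives $\E e_j^6\le CN_j^4n^{-3}=C\lambda^6\tau_j^6N_j^{-2}$. The same computation for the functions $\sqrt{N_J}\mathbf 1_Q$ bounds $\E|\widehat M-M|^6$, since $\lambda\tau_J\le1$.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:Aup}}
\begin{IEEEproof}
If $\tau_0>1$, the output is constant and its error is at most $B\le C\eta$. Assume $\tau_0\le1$.

\emph{Replicability.} If $M>B+3$, Chebyshev's inequality shows that each run passes the guard with probability at most $\lambda^2$. The outputs then differ with probability at most $2\lambda^2$.

Let $M\le B+3$. The dither falls between two given numbers with probability at most their distance. So the two guards disagree with probability at most $2\E|\widehat M-M|\le2\lambda$. Define $\bar\jmath$ like $\widehat\jmath$, with $f_j$ in place of $\widehat f_j$. By the same observation and Lemma~\ref{lem:noise},
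\[
\PP(\widehat\jmath\ne\bar\jmath)\le\sum_{j=1}^J\frac{\E[e_j+e_{j-1}]}{\tau_j}\le C\lambda\sum_{j\ge0}N_j^{-1/3}\le C\lambda .
\]
The level $\bar\jmath$ is a function of $U$ alone. Given $\bar\jmath=j$, the two roundings at level $j$ differ with probability at most
\[
\frac\pi{w_j}\E\|\widehat\theta_j-\widehat\theta_j'\|_2\le\frac{C\sqrt{N_j/n}}{w_j}=C\lambda,
\]
by Lemmas~\ref{lem:samp}--\ref{lem:noise}. The total is at most $C\lambda$, with $C$ independent of $\lambda$. This is at most $\rho$ for small $c$.

\emph{Accuracy.} Let $f\in\Sigma(s,L)$, so that $M\le B$. The function $f_j$ is the orthogonal projection of $f$ onto the span at level $j$. This projection reproduces polynomials and is bounded on $L_\infty$ uniformly in $j$. Taylor's theorem therefore gives $\|f_j-f\|_\infty\le C_0L2^{-js}$.

Let $j^*$ be the first $j\ge0$ with $C_0L2^{-js}\le\tau_j/4$. Its minimality gives
\[
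\tau_{j^*}\le C\bigl(L^{d/(s+d)}\eta^{s/(s+d)}+\eta\bigr),
\]
so it suffices to bound the risk by $C\tau_{j^*}$. If $j^*>J$, then $\tau_{j^*}>1$ and the trivial bound $B$ suffices. Assume $j^*\le J$.

The guard fires with probability at most $\E|\widehat M-M|^6\le CN_J^{-2}\le C\tau_0$, because $N_J\tau_0>2^{-d}$. Otherwise, rounding adds an error of at most $C\tau_{\widehat\jmath}$ by \eqref{eq:basis}, and clipping adds none.

If $\widehat\jmath\le j^*$, no comparison above $\widehat\jmath$ exceeded its threshold, so
\[
\|\widehat f_{\widehat\jmath}-f\|_\infty\le\sum_{j\le j^*}2\tau_j+e_{j^*}+\tau_{j^*}/4 .
\]
This case contributes at most $C\tau_{j^*}$.

For $j>j^*$ we have $\|f_j-f_{j-1}\|_\infty\le\tau_j/2$, and hence
\[
\PP(\widehat\jmath=j)\le\PP(e_j+e_{j-1}>\tau_j/2)\le CN_j^{-2}.
\]
On this event the error is at most $C\tau_j+e_j$. By H\"older's inequality it contributes at most $C\tau_jN_j^{-5/3}=C\tau_0N_j^{-2/3}$. These terms sum to at most $C\tau_0$.
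\end{IEEEproof}

\subsection{Proof of Lemma~\ref{lem:iso} and Theorem~\ref{thm:Alow}}
\begin{IEEEproof}
Let $P_x$ be the law of the whole sample under target $f_x$, with Bernoulli responses in regression. For one observation, the $\chi^2$ divergence between two $b$-interior targets $f,g$ is at most $2\|f-g\|_2^2/b$. Pinsker's inequality gives
\[
\TV(P_x,P_{x'})\le a\|x-x'\|_2,\qquad a=\sigma\sqrt{n/b}.
\]
In this notation the hypothesis reads $\sqrt h\ge500\rho a$.

Suppose a $\rho$-replicable estimator has risk below $\delta/10$. Then under each $P_x$ its error exceeds $\delta$ with probability at most $1/10$. By Markov's inequality we can fix a seed for which, on average over $x\sim\gamma$, two runs disagree with probability at most $3\rho$ and the error exceeds $\delta$ with probability at most $1/5$.

For this seed let $q_y(x)=P_x(\widehat f=y)$, an $a$-Lipschitz function of $x$. The sets $\{q_y>1/2\}$ are open and disjoint, so only countably many are nonempty. Call $V_y=\{q_y\ge0.9\}$ a \emph{cell}, and let $\Omega$ be the complement of the union of the cells. Two runs agree with probability $\sum_yq_y(x)^2\le\max_yq_y(x)$, which is below $0.9$ on $\Omega$. Therefore
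\begin{equation}\label{eq:omega}
\gamma(\Omega)\le30\rho\le0.03 .
\end{equation}

Call a cell large if $\gamma(V_y)>2e^{-h}$. On at least half of a large cell, $\|f_x-y\|_p>\delta$, and there the error exceeds $\delta$ with probability at least $0.9$. Large cells thus have total measure at most $(1/5)/0.45=4/9$. By \eqref{eq:omega}, the other cells have total measure above $1/2$.

Take one of the other cells with positive measure, and write $\gamma(V_y)=\Phi(-u)$. Here $\Phi$ and $\phi$ are the standard normal distribution function and density. Since $h\ge4$,
\[
\Phi(-\sqrt h/2)\ge\phi(\sqrt h/2+1)\ge\phi(\sqrt h)\ge2e^{-h},
\]
so $u\ge\sqrt h/2\ge1$. Let $r=\min\{1,1/(4a)\}$. By Gaussian isoperimetry, the points outside $V_y$ within distance $r$ of it have measure at least
\[
\Phi(r-u)-\Phi(-u)\ge r\phi(u)\ge ru\,\gamma(V_y).
\]
At these points $0.65\le q_y<0.9$. So these shells lie in $\Omega$ and are disjoint for distinct $y$. Summing over cells,
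\[
30\rho\ge\frac{r\sqrt h}4\ge\min\Bigl\{\frac12,\frac{\sqrt h}{16a}\Bigr\}\ge\min\Bigl\{\frac12,31\rho\Bigr\}.
\]
This contradiction proves the lemma.

For the theorem, fix a smooth nonzero $\psi$, compactly supported in $(0,1)^d$, with $\int\psi=0$ and $|\psi|\le1$. Split $[0,1]^d$ into $N=m^d$ cubes, and let $\psi_I(\cdot)=\psi(m\cdot-I)$ for $I\in\{0,\dots,m-1\}^d$. Write $[t]$ for $t$ clipped to $[-1,1]$, and set
\[
f_x=f^\circ+A\sum_I[x_I]\psi_I,\qquad A=cLm^{-s},
\]
with $f^\circ=1/2$ in regression and $f^\circ=1$ in density estimation. For small $c=c(s,d)$ and $A\le1/4$, each $f_x$ is a $\frac14$-interior member of $\Sigma(s,L)$. The map is Lipschitz with $\sigma=A/\sqrt N$, and
\[
\|f_x-f_{x'}\|_1=\frac{A\|\psi\|_1}N\sum_I\bigl|[x_I]-[x'_I]\bigr| .
\]
For fixed $x'$ and $x\sim\gamma$, each summand is at least $1$ with probability above $0.15$, independently. By Hoeffding's inequality the sum is at most $N/10$ with probability at most $e^{-N/200}$. Two points in a ball of radius $\delta$ are within $2\delta$ of each other, so the small-ball condition holds with $\delta=A\|\psi\|_1/20$ and $h=N/200$.

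The last hypothesis of the lemma becomes $m^{s+d}\ge CL/\eta$. Take the least such $m$. For small $\eta$ we have $h\ge4$, $A\le1/4$ and $\delta\asymp L^{d/(s+d)}\eta^{s/(s+d)}$.
\end{IEEEproof}

\subsection{Proof of Lemma~\ref{lem:stable}}
\begin{IEEEproof}
We use the following consequence of \cite[Theorems 2 and 4]{bblm}. Let $F$ be a function of independent variables $Z_1,\dots,Z_n$, and let $F_i$ be its value after $Z_i$ is replaced by an independent copy $Z_i'$. Put $V^+=\sum_i\E[(F-F_i)_+^2\mid Z]$. If $F-F_i\le m_0$ for all $i$ and a constant $m_0$, then for $q\ge2$,
\begin{equation}\label{eq:bblm}
\|F-\E F\|_{q}\le C\Bigl(\sqrt{q\|V^+\|_{q/2}}+qm_0\Bigr).
\end{equation}
Here the norms are moments and $C$ is absolute.

Fix $f$. For each $g$ let $Q_g=\sum_iD_i^2$ and $v_g=\E Q_g$. Since $e^{-x}\le1-x/2$ on $[0,1]$, we have $\E e^{-Q_g}\le e^{-v_g/2}$. Let $\xi=\max_g(v_g/2-Q_g-\Delta(g))_+$. Markov's inequality and a union bound give $\PP(\xi>x)\le e^{-x}$, and by definition
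\begin{equation}\label{eq:var}
v_g\le2(Q_g+\Delta(g)+\xi)\quad\text{for all }g .
\end{equation}

Let $(g,t)$ attain the maxima that define $F=S(f)$, and write $W,T$ for the corresponding values. If $t>0$, optimality gives $\sum_iD_i\ge2tQ_g$. Hence $t^2Q_g\le W$ in all cases.

Put $D=\ell_f-\ell_g$ and $u=tD-t^2D^2$, so that $|u|\le2t|D|$. The same pair $(g,t)$ is available after $Z_i$ is replaced. Using $\sqrt x-\sqrt{x'}\le(x-x')_+/\sqrt x$ and $T\ge1$, we obtain
\[
(F-F_i)_+\le|u(Z_i)-u(Z_i')|/T\le4 .
\]
By \eqref{eq:var},
\begin{align*}
V^+\le\frac{8t^2(Q_g+v_g)}{W+\Delta(g)}&\le\frac{8(3W+2\Delta(g)+2\xi)}{W+\Delta(g)}\\
&\le24+16\xi .
\end{align*}
Thus $\|V^+\|_{q/2}\le Cq$, and \eqref{eq:bblm} gives $\|F-\E F\|_q\le Cq$ for all $q\ge2$. Expanding the exponential proves the claim for $S(f)$. For $T(f,g)$, restrict the maximum to the single element $g$.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:oracle}}
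\begin{IEEEproof}
Write $\bar S(f)=\E S(f)$.

\emph{Replicability.} We have $\widehat f=\Samp(\widehat p)$ for $\widehat p\propto e^{-\lambda S-2\Delta}$. Let $p\propto e^{-\lambda\bar S-2\Delta}$ and $z_f=e^{-\lambda(S(f)-\bar S(f))}$. Then $\widehat p$ is the normalization of $pz$, so
\[
\|\widehat p-p\|_1\le\Bigl|1-\sum_fp(f)z_f\Bigr|+\|pz-p\|_1\le2\|pz-p\|_1 .
\]
By Lemma~\ref{lem:stable} and Jensen's inequality, $\E|z_f-1|\le2^{C_1\lambda}-1\le C_1\lambda$. Hence $\E\,\TV(\widehat p,p)\le C_1\lambda$. By Lemma~\ref{lem:samp}, two runs differ with probability at most $4C_1\lambda=\rho$.

\emph{Good candidates have small scores.} Fix $f$ and $x>0$, and put $x_g=\Delta(g)+x$. Note that $\E\sum_iD_i\le n\ex(f)$. By Bernstein's inequality, a union bound and \eqref{eq:var}, with probability at least $1-2e^{-x}$ every $g$ satisfies
\begin{align*}
\sum_iD_i&\le n\ex(f)+\sqrt{2v_gx_g}+x_g\\
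&\le n\ex(f)+2\sqrt{Q_gx_g}+3x_g .
\end{align*}
Since $2t\sqrt{Q_gx_g}-t^2Q_g\le x_g$, this gives $W(f,g)\le n\ex(f)+4x_g$. Using $\sqrt{5\Delta}-\Delta\le5/4$, we get $S(f)\le\sqrt{n\ex(f)}+2\sqrt x+5/4$. Integrating the tail,
\begin{equation}\label{eq:Sup}
\bar S(f)\le\sqrt{n\ex(f)}+C .
\end{equation}

\emph{Candidates with small scores are good.} Taking $t=1/(2\kappa)$ and using \eqref{eq:bern},
\[
\E T(f,g)^2\ge\E W(f,g)\ge\frac n{4\kappa}(\ex(f)-3\ex(g)).
\]
Lemma~\ref{lem:stable} bounds the variance of $T(f,g)$, so $(\E T(f,g)^2)^{1/2}\le\bar S(f)+\Delta(g)+C$. Therefore, for all $f,g$,
\begin{equation}\label{eq:Slow}
n\ex(f)\le3n\ex(g)+4\kappa\bigl(\bar S(f)+\Delta(g)+C\bigr)_+^2 .
\end{equation}

\emph{Conclusion.} Define
\begin{align*}
\zeta&=\max_f\bigl(|S(f)-\bar S(f)|/C_1-\Delta(f)\bigr)_+,\\
\Gamma&=\max_f(G_f-\Delta(f))_+ .
\end{align*}
Union bounds give $\PP(\zeta>x)\le2e^{-x}$ and $\PP(\Gamma>x)\le e^{-x}$. Fix $g$. Using $C_1\lambda\le1$ and \eqref{eq:est},
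\begin{align*}
\lambda\bar S(\widehat f)&\le\lambda S(\widehat f)+\Delta(\widehat f)+\zeta\\
&\le\lambda S(g)+2\Delta(g)-G_g+\Gamma+\zeta\\
&\le\lambda\bar S(g)+3\Delta(g)+|G_g|+\Gamma+2\zeta .
\end{align*}
The last three terms have second moments bounded by an absolute constant. Bound $\bar S(g)$ by \eqref{eq:Sup}, substitute into \eqref{eq:Slow} with $f=\widehat f$, and take expectations. This gives $n\E\,\ex(\widehat f)\le C\kappa(n\ex(g)+\Delta(g)^2/\lambda^2)$.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:B}}
\begin{IEEEproof}
\emph{Upper bound.} Let $f^\star$ be the target. In regression take $\ell_f=(y-f(x))^2$ and $\ex(f)=\|f-f^\star\|_2^2$. Since $|\ell_f-\ell_g|\le2|f-g|$, condition \eqref{eq:bern} holds with $\kappa=8$.

In density estimation take
\[
\ell_f(x)=\frac{\|f\|_2^2-2f(x)+2B}{3B},\qquad\ex(f)=\frac{\|f-f^\star\|_2^2}{3B}.
\]
For densities bounded by $B$ we have $\ell_f\in[0,1]$ and $\E(\ell_f-\ell_g)^2\le16\|f-g\|_2^2/(9B)$. So \eqref{eq:bern} holds with $\kappa=11$.

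Given classes $\K^{(1)},\K^{(2)},\dots$ with entropies $H_1,H_2,\dots$, let $\F$ be the disjoint union, over $1\le i,m\le n$, of smallest $2^{-i}$-nets of $\K^{(m)}$. Give each member of such a net the weight $\Delta=H_m(2^{-i})+i+m$. If $\K^{(m)}$ has exponent $\alpha$ and $\delta=2^{-i}$, Theorem~\ref{thm:oracle} bounds the squared risk on it by $C(\delta^2+\eta^2\delta^{-2\alpha})$. Choose $\delta\asymp\eta^{1/(1+\alpha)}$.

\emph{Lower bound.} Let $f^\circ\in\K$ be $b$-interior, and replace $\K$ by its subset $(\K+f^\circ)/2$. The exponent is unchanged, and all members are now $b/2$-interior.

There is a constant $A$ with $H(t/A)-H(t)\ge t^{-\alpha}$ for all small $t$. A maximal $(t/A)$-separated subset of $\K$ has at least $e^{H(t/A)}$ points. By the pigeonhole principle, at least $\exp(t^{-\alpha})$ of them lie in one ball of radius $t$. Let $v_0$ be one of these points, and let $\Pi$ be their convex hull translated by $-v_0$. Then $v_0+\Pi\subset\K$, and $\|v\|_2\le2t$ on $\Pi$.

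Identify the span of $\Pi$ isometrically with $\R^k$. For nonempty $Q\subset\Pi$ let $m_Q(x)=\sup_{v\in Q}\langle x,v\rangle$. Sudakov's inequality gives
\[
\int m_\Pi\,d\gamma\ge w:=c\,t^{1-\alpha/2}.
\]
If $Q$ has diameter at most $2\delta$, Dudley's inequality and $\alpha<2$ give
\[
\int m_Q\,d\gamma\le C\int_0^{2\delta}u^{-\alpha/2}du\le C\delta^{1-\alpha/2}.
\]
Fix $\delta=c't$, with $c'$ so small that this is at most $w/4$.

Let $\sigma=8t^2/w$, let $v(x)$ be the point of $\Pi$ nearest to $\sigma x$, and set $f_x=v_0+v(x)$. Projection onto a convex set is a contraction, so this map is $\sigma$-Lipschitz. The point $v(x)$ maximizes $\sigma\langle x,v\rangle-\|v\|_2^2/2$ over $\Pi$, and therefore
\[
\langle x,v(x)\rangle\ge m_\Pi(x)-2t^2/\sigma=m_\Pi(x)-w/4 .
\]
Given $y$, let $Q=\{v\in\Pi:\|v_0+v-y\|_2\le\delta\}$, which we may assume nonempty. If $v(x)\in Q$, then $m_\Pi(x)-m_Q(x)\le w/4$. But $m_\Pi-m_Q$ is $4t$-Lipschitz with mean at least $3w/4$. Gaussian concentration gives
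\[
\gamma\{x:\|f_x-y\|_2\le\delta\}\le e^{-h},\qquad h=\frac{w^2}{128t^2}\asymp t^{-\alpha}.
\]
Since $\sigma\asymp t^{1+\alpha/2}$, the hypotheses of Lemma~\ref{lem:iso} hold when $t^{1+\alpha}=c''\eta$, with $c''$ and $\eta$ small. Hence $R_2(\K)\ge\delta/10\ge c\,\eta^{1/(1+\alpha)}$.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:C}}
\begin{IEEEproof}
Convexity is clear. Since $a_j\le1$ and $|r_j|=1$, all members take values in $[1/4,3/4]$. The orthogonal vectors $a_jr_j/4$ form a set with entropy of order $\delta^{-\alpha}$. For $\alpha>2$, the absolutely convex hull of a subset of Hilbert space with entropy $O(\delta^{-\alpha})$ also has entropy $O(\delta^{-\alpha})$~\cite{ckp}. So $\K_\alpha$ has exponent $\alpha$.

For $j\le k=\lceil e^n\rceil$, put
\[
\widehat\theta_j=\frac1n\sum_iY_ir_j(X_i),\qquad b_j=\sqrt{2\ln(4j^2n)/n}.
\]
By Hoeffding's inequality, with probability at least $1-1/n$ we have $|\widehat\theta_j-\theta_j|\le b_j$ for all $j\le k$. Call such a sample good.

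Let $w=(5\eta)^{2/3}$. Let $\widehat q$ be the law of the vector obtained by drawing $x\sim p_{\widehat\theta,w}$ and setting to zero each coordinate with $|x_j|\le2(b_j+w)$. This law has a density with respect to $(\delta_0+\mathrm{Leb})^{\otimes k}$. With $v=\Samp(\widehat q)$, return $\frac12+\sum_jv_jr_j$ clipped to $[0,1]$.

\emph{Replicability on $\K_\alpha$.} The set $I=\{j\le k:|\theta_j|>w\}$ is not random, and $|I|\le1/(4w)$. On a good sample, every coordinate outside $I$ is surely set to zero. For two good samples, Lemma~\ref{lem:cos} applied to the coordinates in $I$ gives
\[
\TV(\widehat q,\widehat q\,')\le\frac\pi{2w}\|(\widehat\theta-\widehat\theta')_I\|_2 .
\]
So for $\eta\le1$ the runs differ with probability at most
\[
\frac2n+\frac\pi w\sqrt{\frac{2|I|}n}\le\frac2n+\frac{\pi\rho}{5\sqrt2}\le\rho .
\]

\emph{Accuracy.} On a good sample $|x_j-\theta_j|\le b_j+w$. A retained coordinate therefore has $|\theta_j|>b_j+w$, and a zeroed one has $|\theta_j|\le3(b_j+w)$. In both cases $|v_j-\theta_j|\le\min\{|\theta_j|,3(b_j+w)\}$. Using $\sum_j|\theta_j|/a_j\le1/4$,
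\[
\sum_{j\le k}(v_j-\theta_j)^2\le w+\max_j\min\{a_j^2,3a_jb_j\}.
\]
Let $u=\ln(j+2)$. If $u\ge n^{\alpha/(2+\alpha)}$, then $a_j^2\le n^{-2/(2+\alpha)}$. Otherwise, since $\alpha>2$,
\[
a_jb_j\le C\frac{u^{1/2-1/\alpha}+\sqrt{\ln n}}{\sqrt n}\le Cn^{-2/(2+\alpha)}.
\]
The coordinates beyond $k$ add at most $a_k^2\le n^{-2/\alpha}$ to the squared error, and bad samples add at most $1/n$ to its expectation. This proves the risk bound. Finally, $n^{-1/(2+\alpha)}\le\eta^{2/(2+\alpha)}$, and both $1/3$ and $2/(2+\alpha)$ exceed $1/(1+\alpha)$.
\end{IEEEproof}

\end{document}
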